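# A short proof of the regret bound for Voronoi optimistic optimization

Claude

*Autonomous unpublished manuscript*

## Theoretical analysis

### Regret bound for Voronoi Optimistic Optimization

We give a short proof of Theorem 1 of Kim, Lee, Lim, Kaelbling and Lozano-Pérez [4], the regret bound for Voronoi optimistic optimization (VOO). We obtain its first term with the same constant and show that its second term can be deleted.

The proof in the appendix of [4] estimates the distribution of the number of samples that fall in optimal cells, using hypergeometric functions and asymptotics of Fox H-functions. We know of no other proof; the later analysis in [5] builds on that one. Our proof is an induction on the expectation of a single potential function. This is the method of drift analysis [2, 3], in its multiplicative form [1]. The hitting-time estimate and the idea of averaging over the $k$ optima come from [4].

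We begin with the setting. The search space $\mathcal X$ has finite positive measure and a semi-metric $d$ of diameter $\delta_{max}$. Put $\mathrm{Vor}_0=\mathcal X$. For $t\ge1$, let $\mathrm{Vor}_t$ be the Voronoi cell of a best point among the samples $x_1,\dots,x_t$. Given these samples, let $\xi_t$ be uniform on $\mathcal X$ and $\chi_t$ uniform on $\mathrm{Vor}_t$. Using an independent coin, VOO *explores* ($x_{t+1}=\xi_t$) with probability $\omega$ and otherwise *exploits* ($x_{t+1}=\chi_t$). Its regret is

$$\mathcal R_n=\max f-\mathbb E\Big[\max_{i\le n}f(x_i)\Big].$$

The assumptions concern maximizers $x_\star^{(1)},\dots,x_\star^{(k)}$ of $f$, which we call *centers*. We state them in the form in which the appendix of [4] uses them, and do not claim to reproduce the wording of the conference text. A3 and A5 need some care, and the last section discusses them.

- **A1 (ball volumes).** The open balls of radius $\nu_{min}$ about the centers are disjoint; call their union $O$. For $r\le\nu_{min}$, a uniform point of $\mathcal X$ lies in $B_r(x_\star^{(\ell)})$ with probability $\bar\mu_B(r)$. The relative ball volume $\bar\mu_B$ is nondecreasing, and $\bar\mu_B(\nu_{min})>0$.
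- **A2 (local smoothness).** $\max f-f(x)\le L\,d(x,x_\star^{(\ell)})$ for all $x$ and $\ell$.
- **A3 (shrinkage).** There is $\lambda\in(0,1)$ such that, if the cell generated by $x$ contains a center $y$ and $\chi$ is uniform on that cell, then $\mathbb E\min\{d(x,y),d(\chi,y)\}\le\lambda\,d(x,y)$.
- **A4 (well-shaped cells).** A cell contains a ball whose radius is a fraction $\eta\in(0,1]$ of its diameter. We use this only for the cell $\mathcal X$, through the inequality $\bar\mu_B(\eta\delta_{max})\le1$.
- **A5 (behavior near the optima).** Once a sample has fallen in $O$, the best cell contains a center.

Throughout, we write

$$a=\lambda^{1/k},\qquad \rho=1-\omega k\bar\mu_B(\nu_{min}),\qquad b_n=\bar\mu_B(\eta\lambda^n\delta_{max}),\qquad \beta_n=a+\omega(1-b_n).$$

By A1 and A4, we have $1-\omega\le\rho$ and $a\le\beta_1\le\beta_n$ for $n\ge1$.

**Definition 1** (Potential)**.** *Let $Z_0=1$, and for $t\ge1$ let*

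$$Z_t=\prod_{\ell=1}^k\left(\frac{\min_{i\le t}d(x_i,x_\star^{(\ell)})}{\delta_{max}}\right)^{1/k}.$$

*Write $Z_t(x)$ for the value that $Z_{t+1}$ takes when $x_{t+1}=x$.*

Each factor lies in $[0,1]$ and never increases with $t$, so progress toward any one center reduces the product. A minimum is at most a geometric mean, so A2 gives

$$\mathcal R_n\le L\delta_{max}\,\mathbb E Z_n. \tag{1}$$

Let $M_t$ be the event that $x_1,\dots,x_t$ all miss $O$. Whatever the past, a step explores and lands in $O$ with probability $1-\rho$. Hence $\mathbb P(M_t)\le\rho^t$.

Next we bound the effect of one exploitation step.

**Lemma 1.** *For every $t\ge0$,*

$$\mathbb E Z_t(\chi_t)\le a\,\mathbb EZ_t+\rho^t. \tag{2}$$

*Proof.* The event $M_t$ contributes at most $\rho^t$, since $Z_t(\chi_t)\le1$. Condition on samples $x_1,\dots,x_t$ for which $M_t$ fails. By A5, $\mathrm{Vor}_t$ contains a center, so its generator is a nearest sample to that center. By A3 and the concavity of $z\mapsto z^{1/k}$, the expected new value of that center's factor is at most $a$ times its old value. The other factors do not increase. □

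This is all that the main theorem requires.

**Theorem 1.** *Assume A1–A5, or more generally A1, A2, A4 and (2). If*

$$\frac{1-\lambda^{1/k}}{k\bar\mu_B(\nu_{min})+1-\bar\mu_B(\eta\lambda\delta_{max})}<\omega, \tag{3}$$

*then for every $n\ge1$,*

$$\mathcal R_n\le L\delta_{max}C_1\Big[\lambda^{1/k}+\omega\big(1-\bar\mu_B(\eta\lambda^n\delta_{max})\big)\Big]^n,\qquad C_1=\frac1{1-\rho/\beta_1}. \tag{4}$$

*Proof.* Fix $n$ and put $S_t=\sum_{j=0}^t\rho^j\beta_n^{\,t-j}$. Condition (3) rearranges to $\rho<\beta_1$, so

$$S_n\le\beta_n^n\sum_{j\ge0}(\rho/\beta_1)^j=C_1\beta_n^n.$$

It therefore suffices to show $\mathcal R_n\le L\delta_{max}S_n$. Let $r_n=\eta\lambda^n\delta_{max}$.

If $r_n>\nu_{min}$, then outside $M_n$ some sample is within $r_n$ of a center. By A2,

$$\mathcal R_n\le L\delta_{max}(\lambda^n+\rho^n)\le L\delta_{max}S_n.$$

Suppose now that $r_n\le\nu_{min}$. We prove $\mathbb EZ_t\le S_t$ for $t\le n$ by induction, starting from $Z_0=S_0=1$. Assume the inequality for some $t<n$. Independently of the past, $\xi_t$ lands in $B_{r_n}(x_\star^{(1)})$ with probability $b_n$. When it does,

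$$Z_t(\xi_t)\le a^n\le a\beta_n^t\le aS_t.$$

When it does not, $Z_t(\xi_t)\le Z_t$. Thus $\mathbb EZ_t(\xi_t)\le(a+1-b_n)S_t$. Together with (2) and $1-\omega\le\rho$, this gives

$$\mathbb EZ_{t+1}\le(1-\omega)(aS_t+\rho^t)+\omega(a+1-b_n)S_t\le\beta_nS_t+\rho^{t+1}=S_{t+1}.$$

Now apply (1). □

**Remark 1.** Condition (3) and the constant $C_1$ are those of [4]. The bound stated there is the right side of (4) plus the term

$$L\delta_{max}C_2\big[\rho(1+\lambda^{1/k})\big]^n,\qquad C_2=\frac{\lambda^{-1/k}+1}{\lambda^{-1/k}+1-\rho^{-1}},$$

so it follows from (4) whenever $C_2>0$. This sign condition is tacit in [4], whose final estimate of $\mathfrak J_2$ needs it. It is automatic if $\omega k\bar\mu_B(\nu_{min})\le\frac12$. Without it the stated bound can be negative: as $\rho\uparrow a/(1+a)$, condition (3) holds and $C_1$ stays bounded, while $C_2\to-\infty$. Inequality (4) holds for either sign.

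Corollary 1 of [4] gives $\mathcal R_n\to0$ for a restricted range of parameters. The potential removes the restriction.

**Corollary 1.** *Assume A1, A2 and (2). For every $\omega\in(0,1)$, $\mathcal R_n\to0$ exponentially fast.*

*Proof.* Let $\theta=\omega+(1-\omega)a<1$. From (2) and $Z_t(\xi_t)\le Z_t$ we get $\mathbb EZ_{t+1}\le\theta\,\mathbb EZ_t+\rho^{t+1}$. Hence $\mathcal R_n\le L\delta_{max}(n+1)\max(\theta,\rho)^n$. □

### Voronoi Optimistic Optimization applied to Trees

For completeness we derive Theorem 2 of [4], by the same backward induction as there. Consider a deterministic problem with reward $r$, transition map $T$, discount $\gamma$ and horizon $H$. Put $V_\star^{(H)}=\hat V^{(H)}=0$ and

$$Q^{(h)}(s,u)=r(s,u)+\gamma V_\star^{(h+1)}(T(s,u)),\qquad \hat Q^{(h)}(s,u)=r(s,u)+\gamma\hat V^{(h+1)}(T(s,u)).$$

Here $V_\star^{(h)}(s)=\max_uQ^{(h)}(s,u)$, and $\hat V^{(h)}(s)$ is the best value found by $N_r(h)\ge1$ steps of VOO on $\hat Q^{(h)}(s,\cdot)$. The search uses $\prod_{h<H}N_r(h)$ simulations.

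The argument in [4] applies Theorem 1 at every node and takes $\log(a+\omega)$ to be negative. Accordingly, we assume that $a+\omega<1$. We also assume that, conditionally on $\hat Q^{(h)}(s,\cdot)$, each run of VOO satisfies the hypotheses of Theorem 1 with common constants.

**Theorem 2.** *Let $\zeta(H)=0$, and suppose $\varepsilon_h=\zeta(h)-\gamma\zeta(h+1)>0$ for $h<H$. Put $C_{max}=\max(C_1,C_2)$, $G=1/\log(a+\omega)$ and $K=1/\log(\rho(1+a))$. If*

$$N_r(h)\ge\log\left(\frac{\varepsilon_h}{2L\delta_{max}C_{max}}\right)\min(G,K)\quad\text{for all }h<H,$$

*then $V_\star^{(h)}(s)-\mathbb E\hat V^{(h)}(s)\le\zeta(h)$ for every $h$ and $s$.*

*Proof.* Let $z=\varepsilon_h/(2L\delta_{max}C_{max})$. Then $(a+\omega)^{N_r(h)}\le z$. This is trivial for $z\ge1$, and for $z<1$ it follows from $N_r(h)\ge G\log z$. By (4), VOO has regret at most $\varepsilon_h$ at depth $h$.

The claim holds at depth $H$. If it holds at depth $h+1$ and $u_\star$ maximizes $Q^{(h)}(s,\cdot)$, then

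$$
\begin{aligned}
V_\star^{(h)}(s)-\mathbb E\hat V^{(h)}(s)
&\le\mathbb E\big[Q^{(h)}(s,u_\star)-\hat Q^{(h)}(s,u_\star)\big]+\mathbb E\big[\max_u\hat Q^{(h)}(s,u)-\hat V^{(h)}(s)\big]\\
&\le\gamma\zeta(h+1)+\varepsilon_h=\zeta(h).\qquad\square
\end{aligned}
$$

## Details of the assumptions

The proofs above do not depend on this section. It compares our hypotheses with those used in [4] and records two weaknesses that they inherit.

### Correspondence with the original proof

The appendix of [4] uses A1 in its Lemma 2. The first display of its proof of Theorem 1 uses A2 at all $k$ centers, and uses A3 to gain a factor $\lambda$ from each sample in an optimal cell. A4 enters in its equation (9), and A5 in its formula for $p_j$.

The simplification does not depend on our formulation of A3 and A4. The original proof draws two assertions from them:

- $\mathcal R_n\le L\delta_{max}\mathbb E\,a^{Y(n)}$, where $Y(t)$ counts those of the first $t$ samples that fell in optimal cells.
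- The optimal cells have relative volume at least $b_n$.

If one starts from these assertions, one can take $Z_t=a^{Y(t)}$. Then (2) follows from A5, and $\mathbb EZ_t(\xi_t)\le(a+1-b_n)\mathbb EZ_t$ follows from the volume bound. The last display of our proof of Theorem 1 then applies unchanged.

### The best cell

In [4], A5 is introduced as radial monotonicity of $f$ on balls $B_{\nu_\ell}(x_\star^{(\ell)})$ with $\nu_\ell\ge\nu_{min}$. The property that we call A5 is then asserted as a consequence.

The inference is valid if $f$ decreases strictly with distance on each of these balls, and every point of $O$ is better than every point outside them. In that case, after a visit to $O$, the best sample lies in one of the balls. Any sample closer to that ball's center would be better still, so the best cell contains the center. If $f\le\max f-g$ outside the balls for some $g>0$, then by A2 the second condition holds as soon as $\nu_{min}\le g/L$.

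Monotonicity alone does not suffice. Take $f(x)=\max\{-|x|,-\frac14-|x-2|\}$ on $[-1,3]$, with $\nu_1=1$. After the samples $\frac12$ and $2$, the best cell is $[\frac54,3]$, which misses the maximizer $0$. Both proofs use the best-cell property, so we have stated it explicitly.

### The shrinkage assumption

A3 asks for shrinkage in every configuration of samples. In a continuous space this is too much.

**Lemma 2.** *If the measure on $\mathcal X$ has no atoms, then A3 fails with positive probability after the first sample.*

*Proof.* The first cell is $\mathcal X$. For a center $y$, the distances $R=d(x_1,y)$ and $R'=d(\chi_1,y)$ are independent, identically distributed and almost surely positive. Put $F(r)=\mathbb P(R'<r)$. A3 would give $R(1-F(R))\le\lambda R$, so that $F(R)\ge1-\lambda$ almost surely.

Let $m$ be the essential infimum of $R$. If $\mathbb P(R=m)>0$, then $F(R)=0$ with positive probability. Otherwise $F(r)\to0$ as $r\downarrow m$, while $\mathbb P(R<r)>0$ for all $r>m$. Either case is a contradiction. □

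With A3 read in this way, the theorem of [4] is thus vacuously true in atomless spaces, for any reading of the other assumptions and either sign of $C_2$. Our proof makes no use of this. It needs only the averaged inequality (2), which can hold in a continuous space with one $\lambda$ for all $t$.

**An example.** Let $\mathcal X=[0,1]$ with the usual distance, $f(x)=-x$ and $\omega\le\frac15$. Take $k=L=\delta_{max}=\nu_{min}=1$ and $\bar\mu_B(r)=r$. For $t\ge1$, $Z_t$ is the smallest sample and $\mathrm{Vor}_t=[0,c_t]$ for some $c_t\ge Z_t$.

A uniform sample from $[0,c]$, where $c\ge Z_t$, lowers $Z_t$ by $Z_t^2/(2c)$ on average. In particular $\mathbb EZ_{t+1}\ge\frac12\mathbb EZ_t$. Exploitation gives $c_{t+1}=(Z_t+\chi_t)/2$ and exploration gives $c_{t+1}\le c_t$, so

$$\mathbb Ec_{t+1}\le\tfrac25\mathbb Ec_t+\tfrac12\mathbb EZ_t.$$

Starting from $c_1=1$ and $\mathbb EZ_1=\frac12$, induction gives $\mathbb Ec_t\le5\,\mathbb EZ_t$. By the Cauchy–Schwarz inequality,

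$$\mathbb EZ_t-\mathbb EZ_t(\chi_t)=\mathbb E\frac{Z_t^2}{2c_t}\ge\frac{(\mathbb EZ_t)^2}{2\,\mathbb Ec_t}\ge\frac{\mathbb EZ_t}{10}.$$

So (2) holds with $\lambda=0.9$, the case $t=0$ being trivial. For $\eta=\frac12$ and $\omega=0.08$, condition (3) is satisfied and Theorem 1 gives $\mathcal R_n\le40\cdot0.98^n$.

## References

[1] B. Doerr, D. Johannsen, and C. Winzen. Multiplicative drift analysis. *Algorithmica*, 64:673–697, 2012.

[2] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 14(3):502–525, 1982.

[3] J. He and X. Yao. A study of drift analysis for estimating computation time of evolutionary algorithms. *Natural Computing*, 3:21–35, 2004.

[4] B. Kim, K. Lee, S. Lim, L. P. Kaelbling, and T. Lozano-Pérez. Monte Carlo tree search in continuous spaces using Voronoi optimistic optimization with regret bounds. *AAAI Conference on Artificial Intelligence*, 2020. Statement and equation numbers refer to its appendix.

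[5] M. H. Lim, C. J. Tomlin, and Z. N. Sunberg. Voronoi progressive widening: Efficient online solvers for continuous state, action, and observation POMDPs. arXiv:2012.10140, 2020.
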